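# The Value and the Price of Sequential Bayesian Active Learning in Large Scale Logistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, in the worst case and up to universal constants, how much information sequential Bayesian active learning can gain in logistic regression, and how much of it is within reach of scalable methods. Let $\eta$ be the smallest expected label noise in the candidate pool. For every log-concave prior, the best sequential policy gains at most $O(1/\eta)$ times as much as a design chosen before any label is seen. The constant does not depend on the dimension, the pool or the budget. The greedy information gain score has the same guarantee at every block size. The factor is sharp in two senses, already for a spherical Gaussian prior. With $m$ labels, the best policy that refits its posterior $m^{1-\varepsilon}$ times can still lose the whole factor. Unless NP = RP, so can every polynomial time policy.

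## 1. Introduction

Bayesian active learning alternates between computing a posterior and using it to decide which labels to request. In large models the first step is expensive. Nickisch and Seeger (2009) made it feasible for logistic classifiers with tens of thousands of weights. They used a convex variational relaxation, included candidates in blocks, and refitted the posterior only between blocks. They noted that smaller blocks may lead to better decisions, and they asked for an analysis of design scores.

Three questions lie behind this. How much can be gained by letting the choice of candidates depend on earlier labels? How many refits does it take to realize that gain? Can a tractable score realize it? Earlier answers hold asymptotically in fixed dimension, for finite hypothesis classes, or under adaptive submodularity. None of these settings covers large logistic models.

We answer the three questions for the information gain criterion. The advantage of sequential selection is at most of the order of the inverse label noise, for Gaussian priors, Laplace sparsity priors and all other log-concave priors. Simple greedy rules come within this factor of the optimum. Improving on it in the worst case takes almost as many refits as labels, and it is also computationally hard. The hard instances have log-concave posteriors throughout, so the difficulty lies in the decisions and not in the inference.

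Section 2 contains the information bounds and their consequences for greedy selection. Section 3 gives the two impossibility results, and Section 4 reviews earlier work. All proofs are in the Appendix.

## 2. Information in Large Logistic Models

The weights $\mathbf u\in\mathbb R^n$ have a log-concave prior density with covariance $\boldsymbol\Sigma$. A *candidate* consists of a feature vector $\mathbf b$ and a known offset $o$. Its label $y\in\{\pm1\}$ has the law

$$P(y\,|\,\mathbf u)=\sigma(ys),\qquad s=\mathbf b^\top\mathbf u+o,\qquad \sigma(s)=\frac1{1+e^{-s}}.$$

A *pool* is a finite list of candidates, in which equal entries may occur. Labels of different entries are independent given $\mathbf u$.

A *policy with $r$ blocks* labels $m$ entries in at most $r$ rounds. The size and content of a block may depend in any way on the labels of earlier blocks and on private randomness. The *gain* of a policy is

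$$\mathrm E\,D[P(\mathbf u|\mathcal D)\,\|\,P(\mathbf u)],$$

the mutual information between $\mathbf u$ and the collected data $\mathcal D$. Let $G_r$ be the largest gain of a policy with $r$ blocks. Thus $G_1$ belongs to the best fixed design, and $G_m$ to the best fully sequential policy with unlimited lookahead.

The *label noise* of a candidate is $\mathrm E\,\sigma(-|s|)$, the prior probability that a classifier which knows $\mathbf u$ mispredicts its label. Let $\eta$ be its minimum over the pool. Throughout, $c$ and $C$ are positive universal constants, whose values may change between occurrences.

### 2.1. Determinant Bounds

Let $\mathbf B$ have the selected feature vectors $\mathbf b_1,\dots,\mathbf b_m$ as rows, and put

$$g_j=\mathbf b_j^\top\Big(\boldsymbol\Sigma^{-1}+\sum_{i<j}\mathbf b_i\mathbf b_i^\top\Big)^{-1}\mathbf b_j .$$

These are marginal variances in a linear-Gaussian model, and $\sum_j\log(1+g_j)=\log|\mathbf I+\boldsymbol\Sigma\mathbf B^\top\mathbf B|$. Let $\Lambda$ be the maximum of this log determinant over all sets of $m$ entries.

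**Theorem 1** *Consider any log-concave prior and any pool.*

*(a) Every policy has gain at most $4\,\mathrm E\log|\mathbf I+\boldsymbol\Sigma\mathbf B^\top\mathbf B|$.*

*(b) A fixed design with label noises $\eta_1,\dots,\eta_m$ has gain at least $c\sum_j\eta_j\log(1+g_j)$.*

*Consequently,*

$$c\,\eta\,\Lambda\;\le\;G_1\;\le\;G_m\;\le\;4\Lambda .$$

In particular $G_m\le (C/\eta)G_1$. The comparison is with the best selection made without labels, which can be much better than random sampling. The prior need not be centered, smooth or factorized, so the theorem also applies to the posterior at any stage of an experiment.

### 2.2. Greedy Selection

Let $\rho\in(0,1]$ describe the accuracy with which scores are maximized.

**Corollary 1** *Each of the following rules has gain at least $c\rho\eta\,G_m$.*

*(i) Without looking at labels, choose each $\mathbf b_j$ so that $g_j$ is at least $\rho$ times its maximum over the remaining entries.*

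*(ii) For $m=rK$, use $r$ blocks of size $K$. Choose each block so that its information gain under the current posterior is at least $\rho$ times the largest possible.*

Rule (i) needs only the prior covariance and Gaussian variances, and the latter may be wrong by a constant factor. Rule (ii) with $K=1$ is the usual information gain score. For larger $K$ it covers greedy construction of blocks, for which $\rho=1-1/e$ (Krause & Guestrin, 2005; Kirsch et al., 2019).

### 2.3. Zero Mean Priors

In the classification model of Nickisch and Seeger (2009), the prior is centered and there are no offsets. The label noise is then controlled by the prior scale of the logits.

**Corollary 2** *Suppose that the prior has mean zero, all offsets vanish, and $\mathbf b^\top\boldsymbol\Sigma\mathbf b\le R^2$ on the pool. Then $G_m\le C(1+R)G_1$. The order $1+R$ is attained with a spherical Gaussian prior.*

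The dependence on $R$ is linear, although the curvature of the likelihood at a typical logit can be exponentially small in $R$.

## 3. Limits of Scalable Active Learning

One might hope that a few refits, or a better score, recover most of the factor $1/\eta$. We show that neither does in general. Call an instance *standard at level $\delta$* if the prior is $N(\mathbf 0,\mathbf I)$, all $\|\mathbf b\|\le1$, all offsets lie in $[\log\delta,0]$, and $\delta/2\le\eta\le2\delta$. Negative offsets model a rare positive class.

### 3.1. Few Refits

**Theorem 2** *There is a universal $C$ with the following property. For every $\varepsilon\in(0,1)$ and every $\delta\le\delta_0(\varepsilon)$, there are standard instances at level $\delta$, with arbitrarily large $m$ and size polynomial in $m$, such that*

$$G_r\le C\eta\,G_m\qquad\text{for all } r\le m^{1-\varepsilon}.$$

*Moreover, there is a set of weights such that a sequential policy finds the sign of a uniformly chosen one with error probability at most $1/10$, while every policy with at most $m^{1-\varepsilon}$ blocks errs with probability at least $1/2-C\sqrt\eta$.*

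By Theorem 1, on these instances $m^{1-\varepsilon}$ blocks do no better than a single block, up to a universal constant. The noise level stays fixed as $m$ grows. The second statement concerns classification error, since the sign of a weight is the optimal prediction when the corresponding coordinate vector is a test case.

### 3.2. Polynomial Time

**Theorem 3** *There is a universal $C$ with the following property. Fix any sufficiently small $\delta$. Unless NP = RP, no randomized polynomial time policy has gain at least $C\eta\,G_m$ on all standard instances at level $\delta$.*

For a Gaussian prior, rule (i) runs in polynomial time. Its guarantee is therefore the best possible among efficient policies, up to a constant.

### 3.3. Structure of the Hard Instances

Both theorems come from one construction. A candidate with a large negative offset almost always has a negative label and carries little information. A learner who knows certain other weights can choose a version of this candidate whose features cancel the offset. Knowledge of some weights thus unlocks others. We arrange these dependencies in a network, and put nearly all the information behind its outputs.

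At a fixed noise level, any single lock can be bypassed with a constant factor more labels. A simple chain of locks can therefore be cut into pieces and learned in parallel. For Theorem 2 we use networks that stay deep after a constant fraction of their nodes has been removed. For Theorem 3 we use networks in which it is hard to decide where to spend the extra labels.

## 4. Related Work

The information gain score goes back to Lindley (1956) and MacKay (1992), and is widely used for classification (Houlsby et al., 2011). Paninski (2005) and Kujala (2016) analyze it as the budget grows in fixed dimension. Chen et al. (2015) compare it with the optimal policy for finitely many hypotheses. Their bound depends on the number of hypotheses and on a separability parameter, and does not apply to continuous weights. Zhou et al. (2025) give an active logistic regression algorithm whose label complexity is polynomially competitive, a different criterion. Mussmann and Liang (2018) found that the benefit of uncertainty sampling scales with the inverse error rate, and proved an asymptotic statement of this kind for one algorithm. Theorem 1 gives an inverse noise law for information that holds for all policies, dimensions and budgets.

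Determinant upper bounds for Gaussian priors are familiar from online prediction (Kakade et al., 2006). Hamidi and Bayati (2021) bound cumulative posterior variances under general bounded priors by a multiple of $\log|\mathbf I+m\boldsymbol\Sigma|$. That quantity ignores the pool and can be far larger than $\Lambda$. Our proof of Theorem 1(a) uses the classical representation of a logistic label by a Brownian exit, whose duration is the Pólya-Gamma variable of Polson et al. (2013). The resulting posterior process is a controlled version of the stochastic localization of Eldan (2013). Independence of dimension rests on the slicing theorem of Klartag and Lehec (2025) and on a third moment bound of Letwin (2026).

Blocks are known to cost little under adaptive submodularity (Chen & Krause, 2013), where polylogarithmically many rounds suffice (Esfandiari et al., 2021). Few stages also suffice for minimax rates in linear classification (Gentile et al., 2022). Theorem 2 rules out an analogous comparison with the best sequential policy for information gain. Hidden directions that must be discovered in order appear in lower bounds for parallel optimization (Nemirovski, 1994). Depth-robust graphs have been used to force sequential work in cryptography (Mahmoody et al., 2013). The combinatorial part of Theorem 3 follows reductions for target set selection (Chen, 2009).

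## 5. Discussion

For logistic models with log-concave priors, the worst case value of sequential selection is of order $1/\eta$. The same factor is the worst case price of refitting only $m^{1-\varepsilon}$ times, and of deciding in polynomial time.

The results have limits. Theorem 1 concerns information, and does not bound the advantage in classification error. The hard pools are artificial and use offsets, and the degree of their polynomial size depends on $\delta$ and $\varepsilon$. Corollary 1(ii) assumes scores that are accurate up to a factor, which we have not established for variational scores. It remains open which conditions on a pool make a few refits sufficient.

## Appendix

### Preliminaries

A random vector is isotropic if it has mean zero and identity covariance. We use four known facts.

**(F1)** For isotropic log-concave $\mathbf v$ and any $\mathbf x$, $\|\mathrm E[(\mathbf x^\top\mathbf v)\mathbf v\mathbf v^\top]\|_F^2\le8\|\mathbf x\|^2$ (Letwin, 2026, proof of Theorem 1.1; see also Bizeul et al., 2026, Eq. 11).

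**(F2)** There is a universal $L_0\ge1$ such that every isotropic log-concave density on $\mathbb R^k$ is at most $L_0^k$ (Klartag & Lehec, 2025).

**(F3)** A log-concave density on $\mathbb R$ with variance $a$ is at most $a^{-1/2}$. It is at least $ca^{-1/2}$ within distance $c\sqrt a$ of its mean (see Lovász & Vempala, 2007).

**(F4)** If a density is a Gaussian with precision $\mathbf A$ times a log-concave function, then $s=\mathbf b^\top\mathbf u$ satisfies $\mathrm Ee^{\lambda(s-\mathrm Es)}\le e^{\lambda^2\omega^2/2}$ for all $\lambda$, with $\omega^2=\mathbf b^\top\mathbf A^{-1}\mathbf b$. We then call $s$ *$\omega$-sub-Gaussian*. This is the variance inequality of Brascamp and Lieb (1976), applied to exponential tilts.

The relative entropy between labels with logits $s$ and $s_0$ is

$$\mathrm{kl}(s,s_0)=\int_{s_0}^s(z-s_0)\,\sigma'(z)\,dz. \tag{1}$$

We have $I(s;y)=\min_{s_0}\mathrm E\,\mathrm{kl}(s,s_0)$, with the minimum at $\sigma(s_0)=\mathrm E\sigma(s)$. The function $\log\sigma'$ is 1-Lipschitz.

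**Lemma 1** *(a) If $s$ is log-concave with variance $a$, and $\nu=\mathrm E\sigma(-|s|)$, then $I(s;y)\ge c\,\nu\log(1+a)$.*

*(b) If $s$ is $\omega$-sub-Gaussian with $\omega\le1$, then $I(s;y)\le C\omega^2\,\mathrm E\sigma'(s)$.*

*Proof.* (a) Let $q=\sigma(s)$ and $\bar q=\mathrm Eq=\sigma(s_0)$. By symmetry assume $\bar q\le1/2$, and note that $\nu\le\bar q$. By (1), $\mathrm{kl}(s,s_0)\ge c\bar q\min\{1,(s-s_0)^2\}$. By (F3), $|s-s_0|\ge\sqrt a/4$ with probability at least $1/2$. Hence $I(s;y)\ge c\bar q\min\{1,a\}$. This proves the claim if $a$ is below any fixed constant, or if $\bar q\ge\nu a^{1/4}$.

In the remaining case put $X=\sigma(-|s|)$. By (F3), for every $\lambda>0$,

$$\mathrm E[X1_{\{X\le\lambda\}}]\le-2a^{-1/2}\log\big(1-\min\{\lambda,\tfrac12\}\big)\le4\lambda a^{-1/2}.$$

For $\lambda=\nu\sqrt a/8$ we get $\mathrm E[X1_{\{X>\lambda\}}]\ge\nu/2$. On the event $X>\lambda$ we have $q\ge X>\bar qa^{1/4}/8$. Since $\mathrm{kl}(s,s_0)\ge q(\log(q/\bar q)-1)$, it follows that $I(s;y)\ge\frac\nu2(\log(a^{1/4}/8)-1)$. This suffices for large $a$.

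(b) Put $\Delta=s-\mathrm Es$. By (1), $I(s;y)\le\frac12\sigma'(\mathrm Es)\,\mathrm E[\Delta^2e^{|\Delta|}]\le C\omega^2\sigma'(\mathrm Es)$. Also $\mathrm E\sigma'(s)\ge\sigma'(\mathrm Es)\,\mathrm Ee^{-|\Delta|}\ge\sigma'(\mathrm Es)/e$. ∎

Finally, if $\mathbf u=(\mathbf w,\boldsymbol\xi)$ has independent parts, the chain rule gives

$$I(\mathbf u;\mathcal D)\le I(\mathbf w;\mathcal D\,|\,\boldsymbol\xi)+I(\boldsymbol\xi;\mathcal D\,|\,\mathbf w). \tag{2}$$

### Proof of Theorem 1

An affine change of variables makes the prior isotropic, with its mean absorbed in the offsets. By conditioning on private randomness, we may take policies to be deterministic.

**Part (a).** Generate a label with logit $s$ by running a Brownian motion with drift $s$ from zero until it hits $\pm1/2$, and reporting the sign. By optional stopping, the sign is positive with probability $\sigma(s)$, and the duration $\tau$ satisfies

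$$\mathrm E[\tau\,|\,s]=\frac{\tanh(s/2)}{2s}\le\frac14. \tag{3}$$

Concatenate the $m$ runs, and consider an observer of the whole path. Let $\mathbf x_t=\mathbf b_j$ during run $j$, and $\mathbf x_t=\mathbf 0$ after the last run. Put $\mathbf A_t=\mathbf I+\int_0^t\mathbf x_{t'}\mathbf x_{t'}^\top dt'$.

By Girsanov's theorem, the observer's posterior is the prior times the exponential of a concave quadratic, so it is log-concave. Its covariance obeys the filtering equation

$$d\boldsymbol\Sigma_t=\mathbf H_t\,dW_t-\boldsymbol\Sigma_t\mathbf x_t\mathbf x_t^\top\boldsymbol\Sigma_t\,dt,\qquad \mathbf H_t=\mathrm E_t[(\mathbf x_t^\top\bar{\mathbf u})\bar{\mathbf u}\bar{\mathbf u}^\top].$$

Here $\bar{\mathbf u}=\mathbf u-\mathrm E_t\mathbf u$, and $W$ is the innovation Brownian motion. Put $a_t=\mathbf x_t^\top\boldsymbol\Sigma_t\mathbf x_t$ and $h_t=\mathbf x_t^\top\mathbf A_t^{-1}\mathbf x_t=\frac{d}{dt}\log|\mathbf A_t|$. The information in the path is $\frac12\mathrm E\int_0^\infty a_t\,dt$, also under feedback (Kadota et al., 1971). It bounds the gain, because the labels are functions of the path.

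Consider

$$\Psi_t=\operatorname{tr}(\mathbf A_t\boldsymbol\Sigma_t)-\log|\mathbf A_t\boldsymbol\Sigma_t|-n ,$$

which is nonnegative and starts at zero. By Itô's formula, its drift is

$$2a_t-h_t-\mathbf x_t^\top\boldsymbol\Sigma_t\mathbf A_t\boldsymbol\Sigma_t\mathbf x_t+\tfrac12\|\boldsymbol\Sigma_t^{-1/2}\mathbf H_t\boldsymbol\Sigma_t^{-1/2}\|_F^2 .$$

The last term is at most $4a_t$ by (F1). Expanding $\|\mathbf A_t^{1/2}\boldsymbol\Sigma_t\mathbf x_t-6\mathbf A_t^{-1/2}\mathbf x_t\|^2\ge0$ gives $\mathbf x_t^\top\boldsymbol\Sigma_t\mathbf A_t\boldsymbol\Sigma_t\mathbf x_t\ge12a_t-36h_t$. The drift is therefore at most $35h_t-6a_t$. Localizing the martingale part, and using $\Psi\ge0$ and monotone convergence, we obtain $\mathrm E\int a_t\,dt\le6\,\mathrm E\int h_t\,dt$. So the gain is at most $3\,\mathrm E\log|\mathbf A_\infty|$.

Now $\mathbf A_\infty\preceq\mathbf I+\sum_j(1+\tau_j)\mathbf b_j\mathbf b_j^\top$. Adding one term at a time gives

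$$\log|\mathbf A_\infty|\le\sum_j\log\big(1+(1+\tau_j)g_j\big)\le\sum_j(1+\tau_j)\log(1+g_j).$$

Since $g_j$ is determined before run $j$, (3) proves (a) with the constant $15/4$.

**Part (b).** Let $c_0=1/(2\pi eL_0^2)$. We first show that every density $Q$ with covariance $\mathbf S$, and every $\mathbf V\succeq\mathbf 0$, satisfy

$$2D[Q\,\|\,P(\mathbf u)]\ge c_0\log|\mathbf I+\mathbf V|-\operatorname{tr}(\mathbf V\mathbf S). \tag{4}$$

Work in an eigenbasis of $\mathbf S$, with eigenvalues $\lambda_i$, and marginalize to the coordinates with $\lambda_i<c_0$. The marginal prior is isotropic and log-concave. By (F2) and the Gaussian bound on entropy, $2D[Q\|P]\ge\sum_i\log_+(c_0/\lambda_i)$. By Hadamard's inequality,

$$\log|\mathbf I+c_0\mathbf V|-\operatorname{tr}(\mathbf V\mathbf S)\le\sum_i\big(\log(1+c_0V_{ii})-\lambda_iV_{ii}\big)\le\sum_i\log_+(c_0/\lambda_i).$$

As $\log|\mathbf I+c_0\mathbf V|\ge c_0\log|\mathbf I+\mathbf V|$, this proves (4).

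Let $G$ be the gain of the fixed design. Let $a_j$ be the variance of $s_j$, and $\nu_j$ the mean of $\sigma(-|s_j|)$, both given $y_1,\dots,y_{j-1}$. Then $\mathrm E\nu_j=\eta_j$. All posteriors are log-concave, so Lemma 1(a) and the chain rule give

$$J:=\mathrm E\sum_j\nu_j\log(1+a_j)\le CG .$$

Apply (4) to the final posterior, with $\mathbf V=\sum_j\pi_j\mathbf b_j\mathbf b_j^\top$ and $\pi_j=\nu_j/(1+a_j)$. Since $\pi_j$ depends only on earlier labels, the law of total variance gives

$$\mathrm E\operatorname{tr}(\mathbf V\mathbf S)\le\mathrm E\sum_j\pi_ja_j\le J.$$

Since $\pi_j\le\nu_j\le1$,

$$\log|\mathbf I+\mathbf V|\ge\sum_j\log(1+\pi_jg_j)\ge\sum_j\nu_j\log\Big(1+\frac{g_j}{1+a_j}\Big)\ge\sum_j\nu_j\log\frac{1+g_j}{1+a_j}.$$

The $g_j$ are deterministic. Taking expectations in (4) yields $2G\ge c_0\sum_j\eta_j\log(1+g_j)-2J$, and (b) follows. ∎

### Proofs of the Corollaries

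**Corollary 1.** The log determinant is monotone and submodular, and $\log(1+\rho g)\ge\rho\log(1+g)$. By the usual greedy argument (Nemhauser et al., 1978), rule (i) reaches at least $(1-e^{-\rho})\Lambda$. Theorem 1 gives the claim.

For (ii), imagine all labels drawn in advance, and let $I_t$ be the gain after $t$ blocks. Given the data so far, the best fixed design still carries expected information at least $G_1-I_t$. Split its unlabeled entries into $r$ sets of size at most $K$. Labels are independent given $\mathbf u$, so one of these sets carries at least a fraction $1/r$ of the remaining information. Hence $I_{t+1}-I_t\ge(\rho/r)(G_1-I_t)$, and $I_r\ge(1-e^{-\rho})G_1$. Apply Theorem 1. ∎

**Corollary 2.** By (F3), $P(|s|\le1)\ge c/(1+R)$. Thus $\eta\ge c/(1+R)$, which gives the upper bound.

For sharpness it suffices to treat large integers $R$. Let $\mathbf u=(\mathbf w,\boldsymbol\xi)\in\mathbb R^2\times\mathbb R^m$ be standard Gaussian, and let $\mathbf e_1,\dots,\mathbf e_R$ be equally spaced unit vectors in a half plane. The pool contains $m$ copies of each logit $R\mathbf e_i^\top\mathbf w$, and all logits $R\mathbf e_i^\top\mathbf w+\xi_j$. Their variances are at most $R^2+1$.

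Spend half the budget evenly on the first kind, and select the $i$ whose frequency of positive labels is closest to $1/2$. As $m\to\infty$, the selected $|R\mathbf e_i^\top\mathbf w|$ converges in probability to the minimum over $i$, which is at most $2\|\mathbf w\|$. Labeling $R\mathbf e_i^\top\mathbf w+\xi_j$ for $m/2$ different $j$ then gains at least $cm$.

For a fixed design, use (2). Theorem 1(a) in dimension two gives $I(\mathbf w;\mathcal D|\boldsymbol\xi)\le8\log(1+mR^2)$. The entropy of a label given $\mathbf w$ decays exponentially in $|R\mathbf e_i^\top\mathbf w|$, and $R\mathbf e_i^\top\mathbf w$ has density at most $1/R$. So $I(\boldsymbol\xi;\mathcal D|\mathbf w)\le\sum_jH(y_j|\mathbf w)\le Cm/R$. For large $m$ we get $G_m/G_1\ge cR$. ∎

### From Networks to Pools

Fix $\theta$ above a large universal constant, and put $\delta=e^{-\theta}$. Also fix $\gamma\in(0,1]$, $p\in[\delta^\gamma,1]$, and an integer $D\ge d_0:=\lceil\delta^{-6}\rceil$. The notation $o(1)$ refers to $M\to\infty$ with these parameters fixed.

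A *sampler* on a set of $M$ elements consists of $M$ lists of $d_0$ elements each, with the following property. For every subset $U$, all but at most $\delta^2M$ lists have at most a fraction $|U|/M+\delta^2$ of their entries in $U$. By Hoeffding's inequality and a union bound, independent uniform lists fail to be a sampler with probability at most $4^Me^{-2\delta^6d_0M}=o(1)$.

A *network* has at most $DM$ nodes, of which $M$ are *outputs*, and at most $DM$ *gates*. A gate has a *head* node and a list of at most $D$ other nodes, its *parents*.

The network is *solvable* if there are at most $pM$ starting nodes and a sequence of at most $2M$ gates with two properties. Every parent of a gate in the sequence is a starting node or the head of an earlier gate. Every output is a starting node or the head of a gate in the sequence.

For a set $S$ of nodes, put $F_0=S$. Obtain $F_{t+1}$ from $F_t$ by adding the head of every gate that has less than a fraction $\gamma$ of its parents outside $F_t$. For a gate without parents this fraction is zero. Call $S$ an *$r$-round shortcut* if $|S|\le\theta^5pM$ and $F_r$ contains more than $M/\theta$ outputs.

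**Proposition 1** *For large $M$, a network and a sampler can be turned, in time polynomial in $M$, into a standard instance at level $\delta$. It has a budget $m$ of order $M\log^2M$ and contains $n_1$ target weights, and the following hold with universal $c,C$.*

*(a) If the network is solvable, a sequential policy finds the sign of each target weight with error probability at most $1/10$, and $G_m\ge cn_1$.*

*(b) For every policy with $r$ blocks there is a set $S$ of nodes, computable in polynomial time from $\mathbf u$ and the queries, such that the gain is at most*

$$Cn_1\big(\delta+P(S\text{ is an $r$-round shortcut})\big).$$

*Proof.* **Construction.** Put $\mu=\sqrt{2/\pi}$ and

$$L=\lceil10\log M\rceil,\quad\kappa_1^2=\frac1L,\quad\kappa^2=\frac\delta L,\quad N=\Big\lceil\frac{2\theta^2L}{\delta^2}\Big\rceil,\quad n_1=M\Big\lceil\frac{\theta N}\delta\Big\rceil,\quad m=C_2n_1L,$$

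where $C_2$ is a large universal integer. Each node $v$ carries weights $\mathbf w_v\in\mathbb R^N$. The target weights $\boldsymbol\xi\in\mathbb R^{n_1}$ are split into $M$ equal groups. Each group receives one list of a sampler on the outputs as its parents. The prior of $\mathbf u=(\mathbf w,\boldsymbol\xi)$ is standard Gaussian.

For parents $v_1,\dots,v_d$ and *keys* $\mathbf e_1,\dots,\mathbf e_d\in\{\pm1\}^N$, define the *lock*

$$z=\theta\Big(\frac1d\sum_{k=1}^d\frac{\mathbf e_k^\top\mathbf w_{v_k}}{\mu N}-1\Big),$$

with $z=0$ if $d=0$. Its feature vector has squared norm at most $\theta^2/(\mu^2N)\le\delta\kappa^2$. The pool contains $m$ copies of each of the following logits:

- $z\pm\kappa w_{v,i}$, for every gate with head $v$, every choice of keys for its parents, and every $i$;
- $\log p\pm\kappa w_{v,i}$, for every node $v$ and every $i$;
- $z\pm\kappa_1\xi_j$, for every $j$ and every choice of keys for the parents of its group.

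Since $N=O(\log M)$, the pool has polynomial size. All logits have prior mean in $[-\theta,0]$ and variance $o(1)$, and the mean $-\theta$ occurs. So the instance is standard at level $\delta$.

**Part (a).** To estimate the sign of a weight $w$, take $T$ labels at each of $z\pm\kappa w$, and compare the numbers of positive labels. If $|\kappa w|\le1$, Chernoff's bound gives an error probability of at most $\exp(-cT\sigma'(z)\kappa^2w^2)$.

Treat the starting nodes first, with $z=\log p$ and $T=\lceil C_1\theta/(p\kappa^2)\rceil$. Then go through the gates in order, skipping heads that have been treated. Use the estimated sign vectors of the parents as keys, and $T=\lceil C_1\theta/\kappa^2\rceil$. We claim that with probability $1-o(1)$, all estimated sign vectors satisfy

$$\Big|\frac{\hat{\mathbf e}_v^\top\mathbf w_v}{\mu N}-1\Big|\le\frac1\theta. \tag{5}$$

If (5) holds for the parents of a gate, its lock satisfies $|z|\le1$. No earlier query involves $\mathbf w_v$. Given the earlier weights and labels, the products $\hat e_{v,i}w_{v,i}$ are therefore independent, with Gaussian tails. For a large universal $C_1$, their common mean falls short of $\mu=\mathrm E|w|$ by at most

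$$2\,\mathrm E\big[|w|e^{-cC_1\theta w^2}\big]+o(1)\le\frac{\mu}{2\theta}.$$

The same holds at starting nodes. So (5) fails at the next node with probability at most $2e^{-cN/\theta^2}=o(1/M)$, which proves the claim. This phase uses at most $C\theta MN/\kappa^2\le Cn_1L$ labels.

All target locks can now be set to $|z|\le1$. With $CL$ labels per target weight, each sign is found with overall error probability at most $1/10$. The budget suffices if $C_2$ is large. Fano's inequality and the independence of the weights give $G_m\ge cn_1$.

**Part (b): exposed nodes.** Condition on the private randomness of the policy. A key $\mathbf e$ *fits* its node $v$ if $\mathbf e^\top\mathbf w_v>\mu N/\theta$. For the analysis we maintain a set of *exposed* nodes and a set $S$, both initially empty. After a block has been chosen, and before its labels are drawn, we do the following.

1. Check the keys in the block one by one. If a key fits an unexposed node, expose that node and add it to $S$.
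2. In one simultaneous step, expose the heads of all gates with less than a fraction $\gamma$ of unexposed parents.

By induction, the nodes exposed after $t$ blocks lie in the set $F_t$ generated by the final $S$.

Let $\mathcal E$ be the event that $\kappa_1\|\mathbf u\|_\infty\le1$ and $\|\mathbf w_v\|_1\le\mu N(1+1/\theta)$ for all $v$. It has probability $1-o(1)$. On $\mathcal E$, a lock in the current block with a fraction $\phi$ of parents unexposed after step 1 satisfies

$$z\le\theta\big((1-\phi)(1+1/\theta)+\phi/\theta-1\big)=1-\theta\phi. \tag{6}$$

**Part (b): the set $S$ is small.** We show that

$$P(|S|>\theta^5pM)\le4\delta. \tag{7}$$

Consider an observer who sees $\boldsymbol\xi$, the labels, the results of the checks, and the weights of each node once it is exposed. The observer's posterior for the unexposed weights is a standard Gaussian times logistic likelihoods and indicators of half spaces. Let $\bar s_j$ be the observer's mean of $s_j$ just before label $j$. Let $\omega_j\le2\kappa$ be the norm of the unexposed part of $\mathbf b_j$. By (F4), $\zeta_j=(s_j-\bar s_j)/\omega_j$ is conditionally 1-sub-Gaussian, where $\zeta_j=0$ if $\omega_j=0$.

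For a target query, or a query at an exposed node, $\omega_j^2\le\delta\kappa^2\le p\kappa^2$. For every other query, $s_j\le2+\log p$ on $\mathcal E$. This is immediate for the second kind of candidate, and follows from (6) and step 2 for the first. Hence on $\mathcal E$,

$$\sigma'(s_j)\,\omega_j^2\le Cp\kappa^2\qquad\text{for all }j. \tag{8}$$

Regard $\bar s_j$ as a fixed function of the observer's history, defined arbitrarily on impossible histories. Let $Q$ be the law of the same experiment with label $j$ drawn at logit $\bar s_j$. Put

$$\Phi=\frac{dP}{dQ}=\prod_j\frac{\sigma(y_js_j)}{\sigma(y_j\bar s_j)},\qquad\chi_j=\frac{(\sigma(s_j)-\sigma(\bar s_j))^2}{\sigma'(\bar s_j)}.$$

Given $\mathbf u$ and the earlier labels, the $j$th factor of $\Phi$ has $P$-mean $1+\chi_j$. By Markov's inequality, $\log\Phi\le\theta+\sum_j\chi_j$ except with probability $\delta$.

With probability $1-o(1)$, all $|s_j-\bar s_j|\le1$, and then $\chi_j\le C\sigma'(s_j)\omega_j^2\zeta_j^2$. Since $\mathrm Ee^{\zeta_j^2/4}\le\sqrt2$, Jensen's and Markov's inequalities give $\sum_j\zeta_j^2\le4\theta m$ except with probability $\sqrt2\,\delta$. Combining these bounds with (8) and $\kappa^2m\le C\theta MN$, we find

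$$P(\log\Phi>\ell)\le3\delta,\qquad\ell=C\theta^2pMN.$$

Next we bound $Q(|S|\ge k)$ for $k=\lceil\theta^5pM\rceil$. There are at most $mD$ checks. Fix a possible set of positions of the first $k$ successful ones. Consider a modified run in which checks are declared successful at exactly these positions, without inspecting the weights. If these are the true positions, the two runs agree up to the $k$th success.

In the modified run under $Q$, nothing depends on $\mathbf w_v$ before $v$ is exposed. Each declared success at an unexposed node is therefore real with conditional probability at most $e^{-\mu^2N/(2\theta^2)}=e^{-N/(\pi\theta^2)}$. A union bound over the positions gives

$$Q(|S|\ge k)\le\big(mD\,e^{-N/(\pi\theta^2)}\big)^k\le e^{-kN/(4\theta^2)}\le e^{-\theta^3pMN/4}\le e^{-2\ell}.$$

Thus $P(|S|\ge k)\le3\delta+e^{\ell}Q(|S|\ge k)\le4\delta$, which proves (7).

**Part (b): the gain.** Let $\mathcal X$ be the event that more than $M/\theta$ outputs are exposed in the end. By (7),

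$$P(\mathcal X)\le4\delta+P(S\text{ is an $r$-round shortcut}).$$

We use (2). By (F4) and Lemma 1(b), $I(\mathbf w;\mathcal D|\boldsymbol\xi)\le Cm\kappa^2\le C\delta n_1$.

Now condition on $\mathbf w$. The exposed sets become functions of earlier labels, and only target queries are informative about $\boldsymbol\xi$. Call a group *loose* if more than a fraction $2/\theta$ of its parents are exposed. Suppose that after step 2 of a block, a group is loose for the first time and at most $M/\theta$ outputs are exposed. We then add an observation of each weight in that group, with independent $N(0,\delta)$ noise, before the labels are drawn. The policy does not use these observations, and they can only increase the information.

By the sampler property there are at most $\delta^2n_1$ added observations. Each carries at most $\frac12\log(1+1/\delta)$ by (F4), for a total of at most $\delta n_1$. Every subsequent label in such a group carries at most $C\delta\kappa_1^2$, by (F4) and Lemma 1(b).

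Every other target label carries at most $C\kappa_1^2$ times the conditional mean of $\sigma'(s_j)$. On $\mathcal E\setminus\mathcal X$ its group is not loose, so (6) gives $s_j\le4-\theta$ and $\sigma'(s_j)\le C\delta$. By the chain rule,

$$I(\boldsymbol\xi;\mathcal D|\mathbf w)\le\delta n_1+Cm\kappa_1^2\big(\delta+P(\mathcal X)+o(1)\big).$$

Since $m\kappa_1^2=C_2n_1$, this proves (b). ∎

### Proof of Theorem 2

We use the following result of Schnitger (1983). For every $\varepsilon\in(0,1)$ there are constants $d$ and $f>0$, and directed acyclic graphs of degree at most $d$ with arbitrarily many nodes $M$, such that deleting any set of at most $fM$ nodes leaves a path with at least $M^{1-\varepsilon/2}$ nodes.

Give each node of such a graph one gate, with its in-neighbors as parents. Add $M$ output nodes, each with one gate whose parents are a list of a sampler on the graph nodes. This network is solvable in topological order, without starting nodes. Put $\gamma=\min\{1/d,f/4\}$ and $p=\delta^\gamma$. For small enough $\delta$, both $\theta^5p$ and $\delta^2$ are at most $\min\{f/4,1/(2\theta)\}$.

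Let $|S|\le\theta^5pM$ and $r<M^{1-\varepsilon/2}$. Since $\gamma\le1/d$, a graph node outside $S$ enters the sets $F_t$ strictly after all its parents. So every path in the graph within $F_r\setminus S$ has at most $r$ nodes. More than $fM$ graph nodes must therefore lie outside $F_r\setminus S$, and at least $fM/2$ lie outside $F_r$.

By the sampler property, all but $\delta^2M$ outputs have at least a fraction $f/4\ge\gamma$ of their parents outside $F_r$. Hence $F_r$ contains at most $\delta^2M+|S|\le M/\theta$ outputs, and no $r$-round shortcut exists.

For large $M$ we have $m^{1-\varepsilon}<M^{1-\varepsilon/2}$. Proposition 1 now gives $G_r\le C\delta n_1\le C\eta G_m$ for all $r\le m^{1-\varepsilon}$. Finally, let $\epsilon_j$ be the error probability for the sign of $\xi_j$ under a policy with $r$ blocks. Independence and the inequalities of Fano and Pinsker give $2\sum_j(\frac12-\epsilon_j)^2\le G_r\le C\eta n_1$. The average error is therefore at least $\frac12-C\sqrt\eta$. ∎

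### Proof of Theorem 3

We use the hardness of label cover (Arora et al., 1998; Raz, 1998; Feige, 1998). For a fixed integer $k$, the input is a $15^k$-regular bipartite graph, with at most $7^k$ possible values per vertex and a set of allowed value pairs on each edge. It is NP-hard to distinguish inputs where some assignment satisfies all edges from inputs where none satisfies more than a fraction $2^{-ck}$. This is the $k$-fold repetition of the clause-variable game for 3SAT-5, with vertices duplicated to equalize the degrees.

Choose $k=O(\log\theta)$ such that $2^{-ck}\le\theta^{-14}$ and $d:=15^k\ge6\theta^6$. Let $M$ be the number of edges. Create a node for each vertex-value pair and an output for each edge. For each allowed pair on an edge, create a gate with that edge as head and the two corresponding nodes as parents. Put $\gamma=1/2$ and $p=2/d$, so that $p\ge\delta^{1/2}$ for large $\theta$. There are $pM$ vertices, so a satisfying assignment makes the network solvable.

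Conversely, suppose that $S$ is a shortcut, for any number of rounds. It contains at most $\theta^5pM\le M/(3\theta)$ outputs. The vertices with more than $6\theta^6$ values in $S$ touch at most $d|S|/(6\theta^6)\le M/(3\theta)$ edges. More than $M/(3\theta)$ of the other edges must have an allowed pair in $S$. Assign to each vertex a uniformly chosen one of its values in $S$, if it has any. The expected fraction of satisfied edges exceeds $1/(108\theta^{13})\ge\theta^{-14}$. So inputs of the second kind have no shortcut.

Suppose that a polynomial time policy always gains at least $C'\eta G_m$, for a sufficiently large universal $C'$. On a satisfiable input, Proposition 1 forces its set $S$ to be a shortcut with probability at least $\delta$. We can draw a sampler, build the pool, draw $\mathbf u$, simulate the policy, and test whether $S$ is a shortcut, all in polynomial time. Working with polynomially many bits changes the probabilities and gains by $o(1)$. Repeating this $O(1/\delta)$ times distinguishes the two kinds of input with one-sided error, so NP = RP. ∎
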